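# Sharp Bounds on the Strength of Flow Refueling Location Problem Formulations under Symmetric and Cyclic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deviation Flow Refueling Location Problem (FRLP) places charging stations for vehicles of range $d$ whose drivers accept detours. Sugishita, Carvalho and Atallah compared three linear programming (LP) relaxations of this problem. They showed that the aggregated formulation, on which the leading algorithms rest, lies between the disaggregated formulation and the tightest relaxation that treats demands separately. They also showed that both ratios are unbounded.

We determine the exact worst case when drivers accept every path of length at most $\tau$. For $\tau>d$, the aggregated bound is at most $\frac12\lceil 2\tau/d\rceil$ times the tightest bound, on every network. For $\tau\le d$ the two coincide. The constant is best possible for every origin-destination distance above $d$ and every positive deviation tolerance, even with unit demands and a single cardinality constraint. The disaggregated formulation has no guarantee in terms of $\tau/d$. For cyclic routing on undirected networks with round trips of length at most $T$, the worst-case ratio is $T/d$ up to an additive constant, about twice the value for symmetric routing.

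## 1 Introduction

The Flow Refueling Location Problem (FRLP) of Kuby and Lim [11] asks where to open stations so that vehicles of limited range can carry as much traffic as possible between given origins and destinations. In the deviation FRLP of Kim and Kuby [10], a driver may leave the shortest path in order to recharge. The usual rule admits every path that is at most $\alpha$ times as long as a shortest one.

On the modeling side, two formulations build on the covering constraints of Capar et al. [5]. The *disaggregated* formulation of Yıldız et al. [15] has a variable for each path. The *aggregated* formulation of Arslan et al. [2] and Göpfert and Bock [7] has a variable for each demand and is solved by branch-and-cut.

On the theoretical side, Sugishita, Carvalho and Atallah [14] describe these LP relaxations by concave functions $v_q^{\rm disagg}$ and $v_q^{\rm agg}$, one for each demand $q$. They compare them with the smallest possible such function, $v_q^{\rm tight}$. Their Propositions 9 and 10 show that
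$$v_q^{\rm tight}\le v_q^{\rm agg}\le v_q^{\rm disagg},$$
that equality holds for a single simple path, and that both ratios of consecutive LP bounds can be arbitrarily large. However, their example for the first inequality prescribes one path that runs through all permutations of a clique. It leaves open how strong the aggregated formulation is under the usual deviation rule.

We answer this question exactly. Let $d$ be the travel range and $\tau>d$ the length limit. The supremum of the ratio between the aggregated and the tight bound is
$$\tfrac12\left\lceil 2\tau/d\right\rceil .$$
The upper bound (Proposition 4) holds at every fractional point, and hence under arbitrary side constraints. The lower bound (Proposition 7) needs only unit demands, a budget on the number of stations and an arbitrary common tolerance $\alpha>1$. We also treat the dependence on the network size, and the cyclic FRLP of [14]. Table 1 collects the results.

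**Table 1.** Worst-case ratios of LP bounds under the usual deviation rule

| Ratio | Given quantity | Worst case |
|---|---|---|
| aggregated / tight | $\tau\le d$, or $\alpha=1$ | $1$ |
| aggregated / tight | $\tau>d$ | exactly $\frac12\lceil2\tau/d\rceil$ |
| disaggregated / aggregated | any $\tau$ and $\alpha$ | unbounded |
| aggregated / tight | $n$ nodes, budget constraint only | $\Omega(n^{1/4})$ and at most $2\sqrt n+1$ |
| aggregated / tight, cyclic | round-trip limit $T>2d$ | between $T/d-1$ and $T/d+4$ |

The first ratio compares integer with fractional covers of a hypergraph whose edges have at most $K=\lceil2\tau/d\rceil$ nodes. Threshold rounding [9] therefore gives the factor $K$, and Balas [4] gives a sharp bound for general covering problems in terms of the number of variables. Baier et al. [3] study the related gap between length-bounded cuts and flows.

The closest result is the theorem of Lovász [12] that the factor is $K/2$ for $K$-partite hypergraphs, together with its extensions by Aharoni, Holzman and Krivelevich [1]. From that work we take the idea of random thresholds with a constant sum, and the use of threshold hypergraphs as extremal examples. In the FRLP no partition is given, since a node can be an early stop on one path and a late stop on another. Our proof classifies the nodes using a dual solution and splices any path that does not respect the classes.

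Section 2 recalls the formulations and describes them combinatorially. Section 3 proves the bounds for the deviation FRLP, and Section 4 those for the cyclic FRLP. Section 5 lists what remains open.

## 2 Formulations of the Deviation FRLP

Let $G=(N,A)$ be an undirected graph with edge lengths in $(0,d]$ and shortest-path distance $\operatorname{dist}$. A demand $q\in Q$ has an origin $o_q$, a destination $t_q\ne o_q$, a volume $f_q>0$ and a finite nonempty set $R_q$ of $o_q$–$t_q$ paths. As in [14], paths may repeat nodes and edges. For $x\in\mathbb R^N$ and $S\subseteq N$, we write $x(S)=\sum_{j\in S}x_j$.

Given stations at $P\subseteq N$, a path is *traversable* if, with distances measured along the path,

- it visits $P$ within $d/2$ of its start,
- consecutive visits to $P$ are at most $d$ apart, and
- it visits $P$ within $d/2$ of its end.

The set $P$ *serves* $q$ if some path of $R_q$ is traversable. Thus $N$ serves $q$, the empty set does not, and supersets of serving sets serve. A *cut* for $q$ is a node set that meets every serving set.

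For each path $r$ there is a family $C_r^{\rm disagg}$ of node sets such that $r$ is traversable exactly when $P$ meets all of them [5]. Let $C_q^{\rm agg}$ consist of all unions obtained by choosing one member of $C_r^{\rm disagg}$ for each $r\in R_q$. Then $P$ serves $q$ exactly when it meets every member of $C_q^{\rm agg}$ [14, Lemma 2]. For $x\in[0,1]^N$, put
$$v_q^{\rm disagg}(x)=f_q\max\Big\{\sum_{r\in R_q}z_r:\ \sum_{r\in R_q}z_r\le1,\ \ 0\le z_r\le x(S)\ \ \forall r\in R_q,\ S\in C_r^{\rm disagg}\Big\},$$
$$v_q^{\rm agg}(x)=f_q\max\big\{y\in[0,1]:\ y\le x(S)\ \ \forall S\in C_q^{\rm agg}\big\}.$$

The function $v_q^{\rm tight}$ is the smallest concave function that agrees with these two on $\{0,1\}^N$. By [14, Lemma 8], $v_q^{\rm tight}(x)/f_q$ is the largest probability of serving $q$ over all random node sets that contain each $j$ with probability $x_j$.

For a polytope $\bar X\subseteq[0,1]^N$ of fractional placements, the three LP bounds are
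$$Z^{\bullet}=\max_{x\in\bar X}\sum_{q\in Q}v_q^{\bullet}(x),\qquad \bullet\in\{\text{tight},\text{agg},\text{disagg}\}.$$

We call $R_q$ *complete with limit $\tau_q$* if it consists of all $o_q$–$t_q$ paths of length at most $\tau_q$. An instance is *standard with tolerance $\alpha\ge1$* if every $R_q$ is complete with limit $\alpha\operatorname{dist}(o_q,t_q)$, and
$$\bar X=\{x\in[0,1]^N:x(N)\le p\}$$
for an integer $1\le p\le|N|$.

The first lemma expresses the two stronger relaxations through
$$\kappa_q(x)=\min\{x(S):S\text{ is a cut for }q\},$$
$$\nu_q(x)=\min\{w^\top x:\ w\ge0,\ \ w(P)\ge1\text{ for all }P\text{ serving }q\}.$$

**Lemma 1.** *Let $q\in Q$ and $x\in[0,1]^N$.*

*(i) We have $v_q^{\rm agg}(x)=f_q\min\{1,\kappa_q(x)\}$ and $v_q^{\rm tight}(x)=f_q\min\{1,\nu_q(x)\}$.*

*(ii) Let $W\ge1$. Suppose that, whenever $w\ge0$ satisfies $w(P)\ge W$ for all serving sets $P$, there is a random cut $S$ with $\Pr[j\in S]\le w_j$ for all $j$. Then $v_q^{\rm agg}(x)\le W\,v_q^{\rm tight}(x)$.*

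*Proof.* (i) Every member of $C_q^{\rm agg}$ is a cut. Conversely, if $S$ is a cut, then $N\setminus S$ does not serve $q$, so $S$ contains a member of $C_q^{\rm agg}$. This gives the first formula.

By LP duality, $\nu_q(x)$ is the largest value of $\sum_P\mu_P$ over weights $\mu\ge0$ on serving sets with $\sum_{P\ni j}\mu_P\le x_j$ for all $j$. The distribution of a random set with marginals $x$, restricted to serving sets, is such a $\mu$. Hence $v_q^{\rm tight}(x)\le f_q\min\{1,\nu_q(x)\}$.

For the reverse inequality, scale an optimal $\mu$ to total mass $\min\{1,\nu_q(x)\}$ and put the remaining probability on $\emptyset$. Then add nodes at random to raise the marginals to $x$. Serving sets remain serving in this step.

(ii) Let $w$ be $W$ times a minimizer in the definition of $\nu_q(x)$. Then $\kappa_q(x)\le\mathbb E[x(S)]\le w^\top x=W\nu_q(x)$. Now apply (i). ∎

The packing LP in this proof has one column per serving set, like the path formulation that Nordlund et al. [13] use for a capacitated variant.

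Next we describe the serving sets when $R_q$ is complete. We fix $q$ and omit it from the notation. A *chain from* $e\in\{o,t\}$ is a nonempty node sequence $(j_1,\dots,j_k)$ with
$$\operatorname{dist}(e,j_1)\le d/2,\qquad \operatorname{dist}(j_i,j_{i+1})\le d\quad(1\le i<k).$$
Its *length* is the sum of these $k$ distances.

An *itinerary* is a chain from $o$ with $\operatorname{dist}(j_k,t)\le d/2$. Its *total length* is its length plus $\operatorname{dist}(j_k,t)$. The following fact underlies the network transformations in [2, 15].

**Lemma 2.** *If $R_q$ is complete with limit $\tau$, then $P$ serves $q$ if and only if it contains an itinerary of total length at most $\tau$.*

*Proof.* The visits to $P$ along a traversable path form such an itinerary. Conversely, joining $o,j_1,\dots,j_k,t$ by shortest paths gives a traversable member of $R_q$. ∎

A chain is *reduced* if deleting any one of $j_1,\dots,j_{k-1}$ leaves a sequence that is not a chain. Deletions never increase the length, by the triangle inequality. Every chain can therefore be reduced without changing its last node or making it longer.

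**Lemma 3.** *Let $a\ge1$ be an integer. A reduced chain of length at most $ad/2$ has at most $a$ entries.*

*Proof.* Let $k\ge2$, and let $s_i$ be the length of $(j_1,\dots,j_i)$. Since $j_1$ cannot be deleted, $s_2>d/2$. For $1<i<k$, since $j_i$ cannot be deleted, $s_{i+1}>s_{i-1}+d$. Together with $s_1\ge0$, this gives $s_k>(k-1)d/2$. Hence $k\le a$. ∎

## 3 Worst-Case Strength of Formulations of the Deviation FRLP

We begin with the guarantee for the aggregated formulation.

**Proposition 4.** *Let $R_q$ be complete with limit $\tau$, let $K=\max\{2,\lceil2\tau/d\rceil\}$, and let $x\in[0,1]^N$.*

*(i) We have*
$$v_q^{\rm tight}(x)\le v_q^{\rm agg}(x)\le\frac K2\,v_q^{\rm tight}(x).$$

*(ii) If $\tau\le d$ or $\tau=\operatorname{dist}(o_q,t_q)$, then $v_q^{\rm agg}(x)=v_q^{\rm tight}(x)$.*

In particular, if all path sets are complete with limits at most $\tau$, then $Z^{\rm agg}\le\frac K2Z^{\rm tight}$ for every $\bar X$. The proof uses three coupled thresholds, as in [1, 12].

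**Lemma 5.** *Let $K\ge2$ and $m=\lfloor K/2\rfloor$. There are random variables $U_1,U_2,U_3$, each uniform on $[0,1]$, that always satisfy*
$$mU_1+(K-m-1)U_2+U_3=K/2.$$

*Proof.* Let $V$ be uniform on $[0,1]$. If $K=2m$, take $U_1=V$ and $U_2=U_3=1-V$. If $K=2m+1$, let $I$ be uniform on $\{0,\dots,2m-1\}$ and independent of $V$, and take
$$U_1=\frac{I+V}{2m},\qquad U_2=\frac{2m-1-I+V}{2m},\qquad U_3=1-V.$$
Then $mU_1+mU_2+U_3=m+\frac12$. ∎

*Proof of Proposition 4.* (i) The first inequality holds by the definition of $v_q^{\rm tight}$. For the second, we use Lemma 1(ii). Let $w\ge0$ satisfy
$$w(P)\ge K/2\quad\text{for every serving set }P.\tag{1}$$

Put $m=\lfloor K/2\rfloor$ and partition $N$ as follows:

- $N_3$ consists of the nodes within distance $d/2$ of $t$.
- $N_1$ consists of the nodes $j\notin N_3$ for which some chain from $o$ ends at $j$, has length at most $md/2$, and uses only nodes of weight at most $w_j$.
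- $N_2$ consists of all other nodes.

With the variables of Lemma 5, let
$$S=\bigcup_{c=1}^3\{j\in N_c:w_j\ge U_c\}.$$
Clearly $\Pr[j\in S]\le w_j$. It remains to show that $S$ is always a cut.

Suppose it is not. By Lemma 2, some itinerary $(j_1,\dots,j_k)$ of total length at most $\tau$ avoids $S$. Choose one with $k$ minimum, and let $s_i$ be the length of $(j_1,\dots,j_i)$. Then $j_k$ is its only entry in $N_3$, since otherwise it could be truncated. Also $k\ge2$, because $w_{j_k}<U_3\le K/2$ and (1) holds.

Let $h$ be the largest index below $k$ such that $s_h\le md/2$ or $j_h\in N_1$. It exists because $s_1\le d/2$. We treat the parts up to $j_h$ and after $j_h$ separately.

First, we claim that some chain from $o$ ends at $j_h$, has length at most $\min\{s_h,md/2\}$, and uses only nodes of weight less than $U_1$.

- Suppose $s_h\le md/2$, and take $(j_1,\dots,j_h)$. A heaviest entry of this chain lies in $N_1$, as witnessed by the prefix that ends there. This entry is not in $S$, so its weight is less than $U_1$.
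- Suppose $s_h>md/2$. Then $j_h\in N_1$, and we take a chain witnessing this. Its nodes have weight at most $w_{j_h}<U_1$.

This proves the claim. We reduce this chain and call the result $\Gamma$. By Lemma 3, $\Gamma$ has at most $m$ entries.

Second, the choice of $h$ gives $j_{h+1},\dots,j_{k-1}\in N_2$. We claim that $k-h\le K-m$. This is clear if $h=k-1$. Otherwise $s_{h+1}>md/2$, so $(j_k,j_{k-1},\dots,j_{h+1})$ is a chain from $t$ of length at most
$$\tau-s_{h+1}<(K-m)d/2.$$
It is reduced by the minimality of $k$, and Lemma 3 gives the claim.

Now append $j_{h+1},\dots,j_k$ to $\Gamma$. Since $\Gamma$ has length at most $s_h$, the result is an itinerary of total length at most $\tau$. It may meet $S$, but its node set $P$ serves $q$, and
$$w(P)<mU_1+(K-m-1)U_2+U_3=K/2.$$
This contradicts (1).

(ii) If $\tau\le d$, then $K=2$ and (i) applies. Let $\tau=\operatorname{dist}(o,t)$. Form a digraph on $N$ with an additional source and sink, and the following arcs:

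- from the source to $j$, if $\operatorname{dist}(o,j)\le d/2$;
- from $i$ to $j\ne i$, if $\operatorname{dist}(o,j)-\operatorname{dist}(o,i)=\operatorname{dist}(i,j)\le d$;
- from $j$ to the sink, if $\tau-\operatorname{dist}(o,j)=\operatorname{dist}(j,t)\le d/2$.

By Lemma 2, a set serves $q$ exactly when it contains the inner nodes of a source–sink path. With node capacities $x$, the minimum cut has value $\kappa_q(x)$ and the maximum flow has value $\nu_q(x)$. These are equal, and Lemma 1(i) completes the proof. ∎

The splicing step needs the new path to belong to $R_q$. Without completeness, the factor $1/2$ is lost.

**Example 6.** Let $K\ge2$ and let $\eta>0$ be small. Take a clique on $n\ge K$ nodes with edges of length $d/2+\eta$. Join each of its nodes to $o$ and to $t$ by edges of length $\eta$. Let $R_q$ consist of the simple $o$–$t$ paths with exactly $K$ inner nodes. They all have length less than $Kd/2$.

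A subset of the clique serves $q$ exactly when it has at least $K$ nodes. Let $x=1/n$ on the clique and $x_o=x_t=0$. Then $\kappa_q(x)\ge(n-K+1)/n$, while $\nu_q(x)\le1/K$. Hence $v_q^{\rm agg}(x)/v_q^{\rm tight}(x)\ge K(n-K+1)/n$, which tends to $K$.

Proposition 4 compares the two functions at the same point. One might hope for a better constant after both are maximized under a plain budget. The next result rules this out, and also shows that the disaggregated formulation has no such guarantee.

**Proposition 7.**

*(i) Let $L>d$, $\alpha>1$ and $\varepsilon>0$, and put $\tau=\alpha L$. There is a standard instance with tolerance $\alpha$, with $f_q=1$ and $\operatorname{dist}(o_q,t_q)=L$ for all $q$, such that*
$$Z^{\rm agg}\ge\Big(\tfrac12\lceil2\tau/d\rceil-\varepsilon\Big)Z^{\rm tight}>0,$$
*provided that $\varepsilon<1$.*

*(ii) Let $L>0$, $\alpha\ge1$ and $\gamma>1$. There is a standard instance with tolerance $\alpha$, with $f_q=1$ and $\operatorname{dist}(o_q,t_q)=L$ for all $q$, such that $Z^{\rm disagg}\ge\gamma Z^{\rm agg}>0$.*

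For (i), we imitate unequal station costs by letting different numbers of demands share a node. The following lemma does this without creating shortcuts.

**Lemma 8.** *Let $H$ be a graph with nodes $o\neq t$. Let $n_v$ be a positive integer for each node $v$, with $n_o=n_t=1$, and let $g\ge2$. There is a finite graph that is a union of edge-disjoint copies $H_q$ $(q\in Q)$ of $H$, with the following properties.*

*(i) Each copy of a node $v$ lies in exactly $n_v$ of the graphs $H_q$, and represents $v$ in all of them. In particular, $n_v$ divides $|Q|$.*

*(ii) If $o_q,t_q$ are the copies of $o,t$ in $H_q$, then every simple $o_q$–$t_q$ path with at most $g$ edges lies in $H_q$.*

*Proof.* Consider the free product of cyclic groups $F_v$ of order $n_v$. Call a product $a_1\cdots a_r$ *short* if $1\le r\le g$, each $a_i$ is a nonidentity element of a factor, and consecutive elements come from different factors. There are finitely many short products, and none is the identity.

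A free product of finite groups is residually finite [8]. Hence there is a finite quotient $Q$ in which no short product is the identity. In particular, each $F_v$ embeds in $Q$.

Take as nodes the pairs $(v,qF_v)$, and let $H_q$ be a copy of $H$ on the nodes $(v,qF_v)$, $v\in H$. This gives (i). Two different copies share at most one node, since otherwise a short product with $r=2$ would be the identity.

Suppose that a path as in (ii) leaves $H_q$. It starts and ends in $H_q$, so it runs through copies $q=q_0,q_1,\dots,q_r=q$, with $q_{i-1}\ne q_i$ and $1\le r\le g$. If the $i$th change of copy occurs at a node representing $v_i$, then $q_{i-1}^{-1}q_i\in F_{v_i}\setminus\{1\}$. The path is simple, so $v_i\ne v_{i+1}$. These elements thus form a short product equal to the identity, a contradiction. ∎

*Proof of Proposition 7.* All three bounds are positive on standard instances, because $N$ serves every demand and so $\nu_q(x)\ge p/|N|$ at the constant vector $x=p/|N|$.

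(i) Put
$$K=\lceil2\tau/d\rceil\ge3,\qquad \eta=\frac{\tau-(K-1)d/2}{K+1}\in(0,d/8],$$
and fix a positive integer $M$.

*The graph $H$.* Take nodes $o,t$ and layers $V_1,\dots,V_K$. Each layer has one node of each *level* $0,1,\dots,2M$. Join consecutive members of the sequence $\{o\},V_1,\dots,V_K,\{t\}$ completely. This gives $K+1$ groups of edges. The first and last groups have base length $\eta$, and the others have base length $d/2+\eta$. These base lengths sum to $\tau$.

A layer node of level $i$ subtracts $\delta(i-M)$ from the length of each incident edge. Choose $\delta>0$ so small that every length changes by less than
$$\min\{\eta/2,\ \tau-L\}/(K+1).$$
Edges between layers then have lengths in $(d/2,d)$, and the other edges have lengths in $(\eta/2,d/2)$.

A *transversal* consists of one node from each layer. Call it *good* if its levels sum to at least $KM$. The $o$–$t$ path through a transversal has length at most $\tau$ exactly when the transversal is good.

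Finally, add a *road*: a new $o$–$t$ path of length $L$, made of $\lceil L/d\rceil$ edges of equal length. These edges are longer than $d/2$. Call the nodes of the road, including $o$ and $t$, *private*.

*The instance.* Let $D=K\cdot(2M)!$. Put $c_v=\max\{1,i\}$ for a layer node of level $i$, and $c_v=D$ for a private node. Apply Lemma 8 with $n_v=D/c_v$ and $g=\lceil2\tau/\eta\rceil$. Each $q\in Q$ is a unit demand from $o_q$ to $t_q$.

Consider an $o_q$–$t_q$ path $r$ of length at most $\tau$. It has at most $g$ edges. Let $r'$ be its part from the last visit of $o_q$ to the next visit of $t_q$.

If $r'$ starts on the road of $H_q$, it stays there. Its length is then at least $L>d$, so traversing $r$ requires a station at a private node of $H_q$.

Otherwise, $r'$ contains a simple $o_q$–$t_q$ path that avoids the edges of this road. By Lemma 8, that path lies in $H_q$, and so it uses an edge from each of the $K+1$ groups. These edges together are longer than both $L$ and $\tau-\eta/2$. Since every edge is longer than $\eta/2$, the path $r$ has no further edge. It is therefore the path through a good transversal. If $o_q$ and $t_q$ have no station, it is traversable exactly when all $K$ nodes of the transversal have one.

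It follows that $\operatorname{dist}(o_q,t_q)=L$, so tolerance $\alpha$ gives the limit $\tau$. We have also shown:

- **(a)** Every good transversal of $H_q$ serves $q$.
- **(b)** Every set serving $q$ contains a good transversal of $H_q$ or a private node of $H_q$.

*The aggregated bound.* Let $x'$ equal $1$ at nodes of level $0$, equal $1/(KM)$ at the other layer nodes, and equal $0$ at private nodes. A node $v$ of $H$ has $|Q|c_v/D$ copies, so
$$x'(N)=\frac{|Q|}{D}\Big(K+\frac{K}{KM}\sum_{i=1}^{2M}i\Big)=\frac{|Q|}{D}\,(K+2M+1).$$
This is an integer, because $n_v=D$ for nodes of level $0$. We take it as the budget $p$.

Let $S$ be a cut for $q$. If it contains a node of level $0$, then $x'(S)\ge1$. Otherwise, suppose it contains $b_l$ nodes of layer $l$ of $H_q$. That layer retains a node of level at least $2M-b_l$. By (a), $\sum_l(2M-b_l)<KM$. Hence $\sum_lb_l>KM$, and again $x'(S)\ge1$. Thus $Z^{\rm agg}=|Q|$.

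*The tight bound.* Give the nodes of $H_q$ their weights $c$, and all other nodes weight $0$. By (b), every set serving $q$ has weight at least $KM$. For $x\in\bar X$, Lemma 1(i) now yields
$$\sum_{q\in Q}v_q^{\rm tight}(x)\le\frac1{KM}\sum_{q\in Q}\sum_{j\in H_q}c_jx_j=\frac{D\,x(N)}{KM}\le|Q|\,\frac{K+2M+1}{KM}.$$
Therefore
$$\frac{Z^{\rm agg}}{Z^{\rm tight}}\ge\frac{KM}{K+2M+1},\tag{2}$$
and the right-hand side tends to $K/2$ as $M\to\infty$.

(ii) Take a simple path of length $L$ with edges of length at most $d$. Let $k$ be its number of nodes, and let $a\ge\gamma$ be an integer. Replace one edge by $ak$ parallel two-edge paths, each as long as that edge. Take $a$ disjoint copies of this graph, each with a unit demand between its ends, and let $p=1$.

The node set of each copy is a cut for its demand, so $Z^{\rm agg}\le1$.

Now put $x_j=1/(ak)$ on the $k$ original nodes of each copy, and $x_j=0$ elsewhere. Each of the $ak$ shortest paths $r$ of a demand is traversable using the original nodes. Hence every member of $C_r^{\rm disagg}$ contains one of them. Setting $z_r=1/(ak)$ on these paths shows that $Z^{\rm disagg}=a$. ∎

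The same constant governs the variant that minimizes the number of stations needed to serve all demands. Its relaxations minimize $x(N)$ subject to $v_q^\bullet(x)=f_q$ for all $q$.

If $x$ is feasible for the aggregated relaxation, then $\nu_q(\frac K2x)\ge1$ by Proposition 4. A packing of total mass $1$ loads no node beyond $1$. Hence $\frac K2x$, truncated at $1$, is feasible for the tight relaxation. Conversely, in the instance of Proposition 7(i), the aggregated optimum is at most $p$ and the tight optimum is at least $|Q|KM/D$. Their ratio is again at least the right-hand side of (2).

The networks given by Lemma 8 are large, so we also bound the ratio in terms of the number of nodes. In the example of [14], it grows linearly with $|N|$. On standard instances linear growth is impossible, but polynomial growth occurs. Part (i) below adapts the two-phase cutting argument for length-bounded cuts (see [3]). Part (ii) uses lines in a grid as shortest paths, an idea of Coppersmith and Elkin [6].

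**Proposition 9.**

*(i) Every standard instance with $n$ nodes satisfies $Z^{\rm agg}\le(2\sqrt n+1)\,Z^{\rm tight}$.*

*(ii) For every integer $h\ge1$, some standard instance with at most $27h^4$ nodes satisfies $Z^{\rm agg}\ge\frac h{27}Z^{\rm tight}$.*

*Proof.* (i) Let $h=\lceil\sqrt n\rceil$ and $x\in\bar X$. We claim that every demand satisfies
$$v_q^{\rm agg}(x)\le h\,v_q^{\rm tight}(x)+f_q\,p/h.\tag{3}$$
If $\tau_q\le hd$, this follows from Proposition 4.

Otherwise, let $w$ attain $\nu_q(x)$ and put $S=\{j:w_j\ge1/h\}$. Then $x(S)\le h\nu_q(x)$. An itinerary with at most $h$ entries has total length at most $hd$, so it serves $q$ and meets $S$.

For $1\le i\le h$, let $B_i$ be the set of nodes $j$ such that the fewest entries of a chain from $o_q$ that ends at $j$ and avoids $S$ is exactly $i$. Along an itinerary avoiding $S$, this count starts at $1$, grows by at most $1$ per step, and ends above $h$. Hence each $S\cup B_i$ is a cut. The sets $B_i$ are disjoint, so one of them has $x(B_i)\le p/h$. This proves (3).

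The constant vector $p/n$ shows that $Z^{\rm tight}\ge\frac pn\sum_qf_q$. Summing (3) gives $Z^{\rm agg}\le(h+n/h)Z^{\rm tight}$, and $h+n/h\le2\sqrt n+1$.

(ii) Take grid nodes $(i,y)$ with integers $0\le i\le4h$ and $1\le y\le5h^2$. For all integers $1\le a\le h^2$ and $1\le b\le h$, consider the *line* formed by the nodes $(i,a+ib)$. Create a unit demand between its ends. Join its consecutive nodes by edges of length
$$\ell_b=\tfrac34d+\frac{d\,b^2}{8h^3}.$$
For each of the $2h$ odd values of $i$, add a *twin* of $(i,a+ib)$ that belongs to this line only. Join it to the two neighbors of that node on the line by edges of length $(1-\delta)\ell_b$. Let $\alpha=(1-\delta/2)/(1-\delta)$.

For $\delta=0$, the shortest paths of a demand are exactly those that follow its line, possibly through twins. Indeed, a path with more than $4h$ edges is longer than $4h\ell_b$. A path with $4h$ edges has slopes summing to $4hb$, and the sum of their squares is minimized only when all equal $b$.

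For small $\delta>0$, it follows that only paths along the line can be admissible. One that uses $r$ twins has length $(4h-2\delta r)\ell_b$, so it is admissible exactly when $r\ge h$. All edges have lengths in $(d/2,d]$, so such a path is traversable exactly when all its nodes have stations.

Let $x'$ equal $1$ on grid nodes and $1/h$ on twins, and put
$$p=x'(N)=5h^2(4h+1)+2h^3\le27h^3.$$
Every cut contains a grid node or more than $h$ twins, so $Z^{\rm agg}=h^3$. Every serving set contains at least $h$ twins of its own line, so Lemma 1(i) gives $Z^{\rm tight}\le p/h\le27h^2$. There are at most $25h^3+2h^4\le 27h^4$ nodes. ∎

## 4 Cyclic FRLP

In the cyclic FRLP of [14], the outbound and return paths may differ. The members of $R_q$ are closed walks through $o_q$ and $t_q$, called *cycles*. A cycle is traversable if it visits a station and cyclically consecutive station visits are at most $d$ apart. The three relaxations are defined as before, and Lemma 1 holds with the same proof.

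We keep $G$ undirected. Here $R_q$ is *complete with limit $T$* if it consists of all such cycles of length at most $T$. A standard instance has limits $2\alpha\operatorname{dist}(o_q,t_q)$.

With symmetric routing, a round-trip limit $T$ corresponds to $\tau=T/2$, and the worst-case ratio is about $T/(2d)$. Cyclic routing doubles the leading term.

**Proposition 10.** *Consider the cyclic FRLP.*

*(i) If $R_q$ is complete with limit $T$, then for all $x\in[0,1]^N$,*
$$v_q^{\rm agg}(x)\le(T/d+4)\,v_q^{\rm tight}(x).$$

*(ii) For all $T>2d$ and $\varepsilon>0$, some standard instance in which every limit equals $T$ satisfies*
$$Z^{\rm agg}/Z^{\rm tight}\ge\lceil T/d\rceil-1-\varepsilon.$$

*Proof.* (i) Put $W=T/d+4$, and let $w\ge0$ satisfy $w(P)\ge W$ for all serving sets $P$. Let $N'=\{j:w_j<1\}$. For $e\in\{o,t\}$, let $D_e(j)$ be the least length of a chain from $e$ that lies in $N'$ and ends at $j$. Set $D_e(j)=\infty$ if there is none.

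Suppose that $D_o(j)+D_t(j)\le T/2$. Joining the two chains and reducing the result gives an itinerary in $N'$ of total length at most $T/2$. By Lemma 3, it has at most $\lceil T/d\rceil$ entries. Driving it out and back serves $q$ with weight less than $W$, which is impossible. Hence
$$D_o(j)>T/4\quad\text{or}\quad D_t(j)>T/4\qquad\text{for every }j\in N.\tag{4}$$

Let $N_1=\{j:D_o(j)>T/4\}$, let $U$ be uniform on $[0,1]$, and put
$$S=\{j\in N_1:w_j\ge U\}\cup\{j\notin N_1:w_j\ge1-U\}.$$
Then $\Pr[j\in S]\le w_j$ and $N\setminus S\subseteq N'$. By Lemma 1(ii), it suffices to show that $S$ is always a cut.

Suppose that a cycle of $R_q$ is traversable with stations at $N\setminus S$. Choose a minimal nonempty set of station visits, called *stops*, such that consecutive stops are at most $d$ apart along the cycle. By minimality, any three consecutive stops span more than $d$. Therefore an arc of the cycle of length $\lambda$ contains at most $2\lambda/d+2$ stops.

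Fix a visit of $o$. One of the stops next to it, say $u$, is within $d/2$ of it along the cycle. Walking from $o$ toward $u$, the successive stops form chains whose lengths are at most the distance walked. Walking in the other direction and placing $u$ first, we obtain chains whose lengths exceed the distance walked by at most $d$.

Thus no stop in $N_1$ occurs within $T/4$ of $o$ in the first direction, or within $T/4-d$ in the second. The stops in $N_1$ consequently lie on an arc of length at most $T/2+d$, and there are at most $W$ of them.

By (4), all other stops satisfy $D_t>T/4$. The same argument at $t$ shows that there are at most $W$ of those. The stops therefore form a serving set of weight less than $WU+W(1-U)=W$, a contradiction.

(ii) Let $h=\lceil T/d\rceil-1\ge2$, $K=2h$ and $\ell=T/K$. Then $d/2<\ell<d$. Fix $0<\eta<\ell-d/2$.

We modify the graph $H$ from the proof of Proposition 7(i). Omit the road, so that only $o$ and $t$ are private. Arrange the layers in two strands,
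$$\{o\},V_1,\dots,V_h,\{t\}\qquad\text{and}\qquad\{t\},V_{h+1},\dots,V_{2h},\{o\}.$$
Along each strand, the base lengths are $\eta,\ell,\dots,\ell,\ell-\eta$, which sum to $T/2$. Perturb the lengths according to the levels as before, with $\delta$ sufficiently small. Apply Lemma 8 with the same rule for $n_v$ and with $g=\lceil2T/\eta\rceil$.

A cycle of length at most $T$ through $o_q$ and $t_q$ consists of two paths between these nodes. By Lemma 8, each crosses a strand of $H_q$, which takes length arbitrarily close to $T/2$ when $\delta$ is small. There is no room for another edge. Hence each path visits exactly one node in every layer of its strand.

If both paths use the same strand, two edges longer than $d/2$ meet at $o_q$ or at $t_q$. That private node must then have a station.

If they use different strands, the cycle passes through a transversal, and its length is at most $T$ exactly when the transversal is good. Consecutive layer nodes on this cycle are more than $d/2$ and less than $d$ apart. Without stations at $o_q$ and $t_q$, the cycle is therefore traversable exactly when the whole transversal has stations.

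Statements (a) and (b) thus hold again, and the two computations that follow them give (2). All demands have the same origin-destination distance, which is below $T/2$, so the instance is standard. Letting $M\to\infty$ gives the ratio $K/2=h$. ∎

## 5 Conclusions

Under the usual deviation rule, the worst-case loss of the aggregated formulation against the tight relaxation is $\frac12\lceil2\tau/d\rceil$ for $\tau>d$, and there is no loss for $\tau\le d$. The loss is therefore bounded on networks of any size, as long as trips are only a few times the vehicle range. The disaggregated formulation lacks this property. For a fixed origin-destination distance above $d$, the worst case is discontinuous in the tolerance: it equals $1$ at $\alpha=1$ and is at least $3/2$ for every $\alpha>1$.

Three questions remain open. For the cyclic FRLP, our bounds determine the worst case only up to an additive constant. The proof of the cyclic upper bound reverses paths, so it does not cover directed networks. Finally, for standard instances with $n$ nodes, the order of the worst-case ratio lies between $n^{1/4}$ and $n^{1/2}$, and we do not know the exponent.
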